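# Unfolding Data through Kernel Autoencoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal codes of the kernelized Kernel Autoencoder (K²AE) were so far known only for linear layers, where they are a rescaled Kernel PCA. This paper describes them for a Gaussian decoder. On data sampled from a manifold, the non-convex training criterion is governed by an explicit elastic energy. This energy does not depend on the sampling density, and its ground states are the isometric maps. Global minimizers therefore learn the Riemannian metric, although the criterion contains no geometric term. If the manifold is isometric to a Euclidean domain, convex or not, they recover its coordinates up to a rigid motion. When the rows of a Gaussian similarity matrix are autoencoded, recovery holds at rate $(\log n/n)^{2/d}$ with no regularity imposed on the encoder. Finally, we exhibit $m$ binary factors that the K²AE disentangles in $m$ dimensions, while Kernel PCA needs $2^{m-1}$ components to detect them all.

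## 1 INTRODUCTION

Autoencoders (AEs) are trained to reconstruct, but they are used for their codes. Reconstruction alone says little about these codes, since any bijective distortion made by the encoder can be undone by the decoder. Their geometry must come from the regularization. For linear maps this is well understood: optimal AEs perform Principal Component Analysis (Bourlard and Kamp, 1988; Baldi and Hornik, 1989), and weight decay fixes the code up to a rotation (Kunin et al., 2019). Much less is known about nonlinear AEs.

Laforgue et al. (2019) introduced AEs whose layers lie in vector-valued Reproducing Kernel Hilbert Spaces (vv-RKHSs). Their K²AE reconstructs a feature vector $\phi(x)$ instead of the observation $x$. For linear layers, they showed that it returns a rescaled Kernel PCA (KPCA). For Gaussian layers, they observed disentangled representations and better predictions than with KPCA, but had no description of the minimizers.

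We show that the K²AE with a Gaussian decoder learns isometric coordinates. An encoder that compresses the data forces the decoder to oscillate, and one that stretches them forces it to cover more volume. Both raise the RKHS norm of the decoder, and the two effects balance exactly at isometries. We compute this trade-off, prove that it governs the global minimizers, and derive convergence rates.

Isometric codes have been obtained before by adding a distortion penalty (Gropp et al., 2020). The closest analysis is that of Braunsmann et al. (2022), who prove a continuum limit for such a penalty, with geodesic distances and midpoints given as inputs. Here no geometric information or penalty is supplied. Nakagawa et al. (2021) derive a rescaled isometry for variational AEs from a different mechanism, the latent noise. The trace criterion studied below appears in kernel dimension reduction (Fukumizu et al., 2009; Wang et al., 2010) and, with an added log-determinant, in Lawrence (2005). Chen et al. (2023) analyze its minimizers for supervised learning with linear encoders. Conde Mendes et al. (2026) separate a nonlinear neural AE from PCA in a solvable model.

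Dedicated manifold learning methods can of course recover isometric coordinates. Isomap and Maximum Variance Unfolding may fail on non-convex domains (see Arias-Castro and Pelletier, 2013), whereas Hessian eigenmaps do not require convexity (Donoho and Grimes, 2003). Arias-Castro and Chau (2020) reach the order $(\log n/n)^{2/d}$ for $C^2$ manifolds isometric to a convex set. We assume more smoothness and claim no minimax optimality. What is new, to our knowledge, is that a plain norm-penalized reconstruction criterion identifies the coordinates.

Section 2 recalls the model and states the assumptions. Section 3 presents the results, and Section 4 concludes. Proofs are gathered in Appendix A.

## 2 THE KERNEL AUTOENCODER

We write $|\cdot|$ for Euclidean norms, and $a\lesssim b$ or $a=O(b)$ for bounds up to a constant that depends neither on $n$ nor on the sample. Rigid motions include reflections.

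### 2.1 Background on the K²AE

Let $x_1,\dots,x_n$ be observations, $\kappa$ a kernel with feature map $\phi$ valued in a Hilbert space $\mathcal H$, and $K_{in}$ its Gram matrix. The encoder $f$ takes values in $\mathbb R^p$. Our feature maps separate the observations, so we write $f(x)$ for $f(\phi(x))$. The decoder $g$ lies in the vv-RKHS $\mathcal H_2$ of the kernel $k\,\mathrm{Id}_{\mathcal H}$, where
$$k(y,y')=\exp\big(-|y-y'|^2/2h^2\big).$$
Another decoder bandwidth would only rescale the codes. The K²AE minimizes
$$\frac1n\sum_{i=1}^n\|\phi(x_i)-g(f(x_i))\|_{\mathcal H}^2+\lambda\,\Omega(f)+\mu\|g\|^2_{\mathcal H_2}.\tag{1}$$
Here $\Omega(f)\ge0$ is the squared RKHS norm of the encoder, or the sum of the squared norms of its layers.

Let $Y=(y_i)_{i\le n}$ be the codes $y_i=f(x_i)$, let $K_Y=[k(y_i,y_j)]$, and set $\tau=n\mu$. Minimizing in $g$ is a Kernel Ridge Regression. It turns (1) into $\mu F(Y)+\lambda\Omega(f)$, with
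$$F(Y)=\mathrm{Tr}\big(K_{in}(K_Y+\tau I)^{-1}\big).$$

### 2.2 The Manifold Model

**Assumption 1.** *The set $M$ is the closure of a connected, relatively compact open subset of a smooth $d$-dimensional submanifold $\widetilde M\subset\mathbb R^D$, with Lipschitz (possibly empty) boundary. The $x_i$ are i.i.d., with a density on $M$ bounded away from $0$ and $\infty$.*

For a map $f$ defined near $M$, let $C_f(x)=Df(x)^\top Df(x)$, with the differential restricted to the tangent space $T_xM$. We call $f$ an *embedding* if it is injective on $M$ and $C_f\succ0$ there, and *isometric* if $C_f=I$ on $M$. We call $M$ *flat* if it has a smooth isometric embedding $u$ into $\mathbb R^d$. A Swiss roll, with or without holes, is flat.

Set $\varepsilon=(\log n/n)^{1/d}$. The parameters $h,\lambda,\mu$ depend on $n$.

**Assumption 2.** *We have $h\to0$, $\tau\to0$, and $\mu\ge h^Q$ for some fixed $Q$.*

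The next assumption is used only where it is mentioned.

**Assumption 3.** *The encoder ranges over the vv-RKHS $\mathcal H_1$ of a fixed kernel $k_1I_p$ on $\mathbb R^D$, and $\Omega(f)=\|f\|_{\mathcal H_1}^2$. This norm dominates the $C^2$ norm, and the smooth elements of $\mathcal H_1$ are dense in it.*

Gaussian kernels and Matérn kernels of order greater than $2$ qualify. In the Matérn case, every smooth map on $M$ extends to an element of $\mathcal H_1$.

## 3 THEORETICAL ANALYSIS

We begin with an inequality valid for any data. We then turn to manifolds, and end with the comparison to KPCA.

### 3.1 A Square Root Principle

Given a matrix $B$ and codes $Y$, define the *defect* of the $j$-th point as
$$\delta_j=\max_{i\le n}|B_{ij}-k(y_i,y_j)|.\tag{2}$$

**Theorem 4.** *Every $K_{in}\succ0$ can be written $B\Lambda B$, where $B\succ0$ has unit diagonal and $\Lambda\succ0$ is diagonal. For any such factorization, any $\tau\in(0,1]$, and any codes in any dimension,*
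$$F(Y)\ge(1-\tau)\,\mathrm{Tr}\,\Lambda+\frac12\sum_{j=1}^n\Lambda_{jj}\,\delta_j^2 .$$
*Moreover, $F(Y)\le\mathrm{Tr}\,\Lambda$ if $K_Y=B$.*

The proof is in Appendix A.1. The factorization is known from matrix mechanisms in differential privacy (see Denisov et al., 2022). The inequality says that the K²AE seeks codes whose Gram matrix is a weighted square root of $K_{in}$. The linear solution of Laforgue et al. (2019) follows the same rule, since its Gram matrix is a truncation of $K_{in}^{1/2}$.

### 3.2 The Limit Criterion

In this subsection and the next, the input kernel is Gaussian:
$$\kappa(x,x')=\exp(-|x-x'|^2/4h^2).$$
Up to a positive factor, the criterion is $E(Y)+\alpha\Omega(f)$, with
$$E=(\pi h^2)^{d/2}F,\qquad \alpha=(\pi h^2)^{d/2}\lambda/\mu .$$
For a $d\times d$ matrix $C\succeq0$, define
$$W(C)=\frac{\det C}{\sqrt{\det(2C-I)}}\quad\text{if }C\succ I/2,\qquad W(C)=+\infty\quad\text{otherwise},$$
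and set
$$J(f)=\int_MW(C_f)\,d\mathrm{vol}+\alpha\|f\|^2_{\mathcal H_1}.$$

**Theorem 5.** *Let Assumptions 1–3 hold, with $h/\varepsilon\to\infty$ and $\alpha>0$ fixed. Suppose that $\mathcal H_1$ contains an embedding. Almost surely, any sequence of globally optimal encoders is relatively compact in $C^1(M)$, and each limit point is the restriction of some $f\in\mathcal H_1$ such that*
$$J(f)\le\inf\{J(f'):f'\in\mathcal H_1\text{ is an embedding}\}<\infty.\tag{3}$$
*In particular, $C_f\succeq I/2$ on $M$. If $p>2d$, then $f$ minimizes $J$ over all of $\mathcal H_1$. If $p=d$, then $f$ is injective on the interior of $M$.*

The proof writes the Gaussian kernel as a superposition of localized bumps and computes the cost of decoding each of them. See Appendices A.2 and A.3.

In terms of the eigenvalues $c_l$ of $C$, we have $W(C)=\prod_l c_l/\sqrt{2c_l-1}$. Hence $W\ge1$, with equality only at $C=I$. The sampling density does not appear in $J$. Moreover, no tangent direction is contracted by more than $\sqrt2$, however large $\alpha$ is.

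### 3.3 Isometry and Identification

Let $b(x,z)=\exp(-|x-z|^2/2h^2)$. On manifolds, the defects (2) always refer to $B=[b(x_i,x_j)]$. Set
$$\eta=h\log(1/h)+\varepsilon^2/h^2+\tau .$$

**Theorem 6.** *Let Assumptions 1 and 2 hold, with $\eta\le\alpha\to0$. Suppose that the encoder class contains a fixed smooth isometric embedding $f^*$ with $\Omega(f^*)\lesssim1$. Almost surely, for $n$ large, every globally optimal encoder $\hat f$ has the following properties.*

*(i) Whatever the encoder class, $\frac1n\sum_j\delta_j^2\lesssim\alpha$.*

*(ii) Under Assumption 3,*
$$\int_M\|C_{\hat f}-I\|^2\,d\mathrm{vol}\lesssim\alpha,\qquad\sup_M\|C_{\hat f}-I\|\lesssim\alpha^{1/(d+2)}.$$

*(iii) Under Assumption 3 with $p=d$, $\hat f$ is an embedding, and for some rigid motion $\mathcal T$,*
$$\int_M|\hat f-\mathcal T\circ f^*|^2\,d\mathrm{vol}\lesssim\alpha .$$

The proof is in Appendix A.4. The choice $h=\tau=\varepsilon^{2/3}$ allows $\alpha$ of order $n^{-2/(3d)}$, up to logarithms. With a Matérn encoder, $f^*$ exists for $p=d$ whenever $M$ is flat. By Nash (1956), it exists for every $M$ once $p$ exceeds a threshold that depends on $d$ only. Statements (ii) and (iii) concern the whole manifold, so they cover unseen points.

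The phenomenon does not require the input and decoder kernels to belong to the same family.

**Proposition 7.** *In the setting of Theorem 5, let $p=d$, and let the decoder kernel be Matérn, of any order $\nu>0$ and bandwidth $h$. Compactness and (3) still hold, with $W$ replaced by a function $W_\nu$ whose unique minimizer is $c_\nu I$, for some $c_\nu>0$. If $M$ is flat and $u\in\mathcal H_1$, then as $\alpha\to0$ the limit encoders approach in $C^1(M)$ the set of maps $\sqrt{c_\nu}\,\mathcal T\circ u$, with $\mathcal T$ a rigid motion.*

See Appendix A.5 for the proof.

### 3.4 Unconstrained Encoders

Theorem 6(iii) uses the smoothness of the encoder to prevent it from tearing the manifold. We now show that the decoder penalty can do this alone. We take as input the empirical kernel map (see Schölkopf and Smola, 2002),
$$\phi(x)=n^{-1/2}\big(b(x,x_1),\dots,b(x,x_n)\big).\tag{4}$$
Thus the rows of the similarity matrix are autoencoded, and $K_{in}=B^2/n$.

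**Theorem 8.** *Let Assumptions 1 and 2 hold, let $M$ be flat, and let $\phi$ be given by (4). Suppose that $\tau\le h^4$ and $h\ge L\varepsilon$ for a large enough constant $L$. Set $Y^*=(u(x_i))_{i\le n}$. Almost surely, for $n$ large, all $y_1,\dots,y_n\in\mathbb R^d$ with $F(Y)\le F(Y^*)+h^4$ satisfy, for some rigid motion $\mathcal T$,*
$$\frac1n\sum_{i=1}^n\min\big(1,|y_i-\mathcal Tu(x_i)|\big)\lesssim h^2 .$$
*For $h=L\varepsilon$, the rate is $(\log n/n)^{2/d}$.*

The proof is in Appendix A.6. The hypothesis holds for every minimizer of (1) as soon as some admissible encoder $f^*$ produces the codes $Y^*$ and $\lambda\Omega(f^*)\le\mu h^4$. A strictly positive definite encoder kernel can produce any codes, so it suffices to take $\lambda$ small. The depth and smoothness of the encoder play no role.

### 3.5 K²AE and Kernel PCA: a Separation

Let the sample be $\{0,1\}^m$, fix $\theta_1,\dots,\theta_m\in(0,1)$, and consider the anisotropic Gaussian kernel
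$$\kappa(x,x')=\prod_{l=1}^m\Big(\frac{1-\theta_l}{1+\theta_l}\Big)^{|x^{(l)}-x'^{(l)}|}.$$

**Corollary 9.** *Fix $h$ and let $p=m$. As $\tau\to0$, any codes with $F(Y)\le\inf F+o(1)$ converge, up to rigid motions, to*
$$y(x)=(a_1x^{(1)},\dots,a_mx^{(m)}),\qquad a_l^2=2h^2\log\frac{1+\sqrt{\theta_l}}{1-\sqrt{\theta_l}} .$$
*In contrast, if $\theta_m<\theta_1\cdots\theta_{m-1}$, the first $2^{m-1}-1$ components of centered KPCA do not depend on $x^{(m)}$.*

The proof is in Appendix A.1. The condition holds, for example, with $\theta_m=1/3$ and all other $\theta_l$ equal to $1-1/m$. KPCA then spends its components on interactions between the strong factors, while the K²AE gives each factor its own axis.

## 4 CONCLUSION

The RKHS norm of the decoder determines the geometry of K²AE codes. It acts as an elastic energy, recovers isometric coordinates when they exist, and separates the model from KPCA. Our results concern noiseless data and global or near-global minimizers, and do not show that gradient descent finds them. It also remains open whether Theorem 6(iii) holds with no regularity on the encoder, as Theorem 8 does for the empirical kernel map.

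## References

Arias-Castro, E. and Chau, P. A. (2020). Minimax estimation of distances on a surface and minimax manifold learning in the isometric-to-convex setting. arXiv:2011.12478.

Arias-Castro, E. and Pelletier, B. (2013). On the convergence of maximum variance unfolding. *JMLR*, 14.

Baldi, P. and Hornik, K. (1989). Neural networks and principal component analysis. *Neural Networks*, 2.

Bourlard, H. and Kamp, Y. (1988). Auto-association by multilayer perceptrons and singular value decomposition. *Biological Cybernetics*, 59.

Braunsmann, J., Rajković, M., Rumpf, M., and Wirth, B. (2022). Convergent autoencoder approximation of low bending and low distortion manifold embeddings. arXiv:2208.10193.

Chen, Y., Li, Y., Liu, K., and Ruan, F. (2023). A theory of feature learning in kernel models. arXiv:2310.11736.

Conde Mendes, V., Bardone, L., Koller, C., Medina Moreira, J., Erba, V., Troiani, E., and Zdeborová, L. (2026). A solvable high-dimensional model where nonlinear autoencoders learn structure invisible to PCA while test loss misaligns with generalization. arXiv:2602.10680.

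Denisov, S., McMahan, H. B., Rush, K., Smith, A., and Thakurta, A. (2022). Improved differential privacy for SGD via optimal private linear operators on adaptive streams. *NeurIPS*.

Donoho, D. and Grimes, C. (2003). Hessian eigenmaps. *PNAS*, 100.

Friesecke, G., James, R. D., and Müller, S. (2002). A theorem on geometric rigidity and the derivation of nonlinear plate theory from three-dimensional elasticity. *Comm. Pure Appl. Math.*, 55.

Fukumizu, K., Bach, F., and Jordan, M. (2009). Kernel dimension reduction in regression. *Annals of Statistics*, 37.

Gropp, A., Atzmon, M., and Lipman, Y. (2020). Isometric autoencoders. arXiv:2006.09289.

Kunin, D., Bloom, J., Goeva, A., and Seed, C. (2019). Loss landscapes of regularized linear autoencoders. *ICML*.

Laforgue, P., Clémençon, S., and d'Alché-Buc, F. (2019). Autoencoding any data through kernel autoencoders. *AISTATS*. arXiv:1805.11028.

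Lawrence, N. (2005). Probabilistic non-linear principal component analysis with Gaussian process latent variable models. *JMLR*, 6.

Maz'ya, V. (2011). *Sobolev Spaces*, 2nd edition. Springer.

Nakagawa, A., Kato, K., and Suzuki, T. (2021). Quantitative understanding of VAE as a non-linearly scaled isometric embedding. *ICML*.

Nash, J. (1956). The imbedding problem for Riemannian manifolds. *Annals of Mathematics*, 63.

Schölkopf, B. and Smola, A. (2002). *Learning with Kernels*. MIT Press.

Wang, M., Sha, F., and Jordan, M. (2010). Unsupervised kernel dimension reduction. *NeurIPS*.

## A TECHNICAL PROOFS

For codes $Y$ and $\beta\in\mathbb R^n$, the cost of decoding $\beta$ is
$$e(\beta)=\beta^\top(K_Y+\tau I)^{-1}\beta=\min_G\Big\{\|G\|^2+\frac1\tau\sum_i(\beta_i-G(y_i))^2\Big\},\tag{5}$$
where $G$ ranges over the scalar RKHS of $k$.

### A.1 Proof of Theorem 4 and Corollary 9

**Lemma 10.** *For $\tau\le1$, any $\beta$ and any $j$,*
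$$e(\beta)\ge(1-\tau)\beta_j^2+\tfrac12\max_i\big(\beta_i-\beta_jk(y_i,y_j)\big)^2 .$$

*Proof.* Let $\widetilde K=K_Y+\tau I$ and $r=\beta-\beta_j\widetilde K_{\cdot j}$. Expanding gives $r^\top\widetilde K^{-1}r=e(\beta)-(1-\tau)\beta_j^2$. By Cauchy–Schwarz, $r_i^2\le\widetilde K_{ii}\,r^\top\widetilde K^{-1}r$, and $\widetilde K_{ii}\le2$. For $i\ne j$ we have $r_i=\beta_i-\beta_jk(y_i,y_j)$. The term $i=j$ of the maximum is zero. ∎

*Proof of Theorem 4.* Minimize $\mathrm{Tr}(K_{in}B^{-1})$ over positive definite matrices with unit diagonal. This set is bounded and the function blows up near singular matrices, so a minimizer exists. There, the gradient $-B^{-1}K_{in}B^{-1}$ vanishes off the diagonal, which gives the factorization.

For any such factorization, $F(Y)=\sum_j\Lambda_{jj}\,e(B_{\cdot j})$, and Lemma 10 gives the lower bound. If $K_Y=B$, taking $G=k(y_j,\cdot)$ in (5) gives $e(B_{\cdot j})\le1$. ∎

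*Proof of Corollary 9.* Let $r_l=(1-\sqrt{\theta_l})/(1+\sqrt{\theta_l})$ and $B=\bigotimes_l\begin{pmatrix}1&r_l\\r_l&1\end{pmatrix}$. Since $2r_l/(1+r_l^2)=(1-\theta_l)/(1+\theta_l)$, the matrix $K_{in}$ is a multiple of $B^2$. The announced code has $K_Y=B$. By Theorem 4, all defects of near-optimal codes tend to zero. Their pairwise distances therefore converge, and so do the codes, up to rigid motions.

The eigenvectors of $K_{in}$ are the parity functions of the subsets $S\subset\{1,\dots,m\}$, with eigenvalues proportional to $\prod_{l\in S}\theta_l$. Centering removes $S=\emptyset$. Under the stated condition, every subset without $m$ has a larger eigenvalue than every subset with $m$. ∎

### A.2 Estimates on the Manifold

#### A.2.1 Sampling and Normal Coordinates

As the boundary is Lipschitz, $M\cap\mathrm{Ball}(x,r)$ contains a ball of $\widetilde M$ of radius $\gtrsim r$, for all $x\in M$ and $r\le1$. Its volume is thus of order $r^d$. Apply Chernoff's bound on an $\varepsilon$-net of centers and on dyadic radii, then the Borel–Cantelli lemma. After multiplying $\varepsilon$ by a constant, we get that almost surely, for $n$ large,
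$$\#\{i:|x_i-x|\le r\}\asymp nr^d\qquad\text{for all }x\in M,\ \varepsilon\le r\le1.\tag{6}$$
We work on this event from now on.

Let $M'$ be a compact neighborhood of $M$ in $\widetilde M$, shrunk when needed, and let $\ell=\log(1/h)$. For $x,x'\in M'$ and $\xi$ normal to $\widetilde M$ at $x$, we have $|\langle\xi,x'-x\rangle|\lesssim|\xi||x'-x|^2$. Hence, for $|\xi|\le\ell$, we can write $b(x',x+h\xi)=e^{-|\xi|^2/2}\beta_{x,\xi}(x')$, where
$$\beta_{x,\xi}(x')=\exp\Big(-\frac{|x'-x|^2}{2h^2}+\frac{\langle\xi,x'-x\rangle}h\Big)=\exp\Big(-(1+O(h\ell))\frac{|x'-x|^2}{2h^2}\Big).\tag{7}$$
Let $e(x,\xi)$ denote the cost (5) of the vector $(\beta_{x,\xi}(x_i))_i$.

The Gaussian input kernel satisfies $\kappa(x,x')=(\pi h^2)^{-D/2}\int b(x,z)b(x',z)\,dz$. Therefore
$$E(Y)=(\pi h^2)^{-(D-d)/2}\int_{\mathbb R^D}e\big((b(x_i,z))_i\big)\,dz.\tag{8}$$
For $h$ small, the map $(x,\xi)\mapsto x+h\xi$ is injective on $\{x\in M',|\xi|\le\ell\}$, with Jacobian $h^{D-d}(1+O(h\ell))$. The tube over a set $V\subset M'$ thus contributes to (8) the amount
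$$(1+O(h\ell))\int_V\int_{|\xi|\le\ell}e(x,\xi)\,\gamma(d\xi)\,d\mathrm{vol}(x),\tag{9}$$
where $\gamma$ is the probability measure on the normal space with density proportional to $e^{-|\xi|^2}$.

Finally, the Gaussian RKHS of unit bandwidth on $\mathbb R^p$ has squared norm $(2\pi)^{-3p/2}\int|\widehat G(\omega)|^2e^{|\omega|^2/2}d\omega$. For $G_S(w)=\exp(-w^\top Sw/2)$ with $S\succ0$, this gives
$$\|G_S\|^2=\det\big(S(2I-S)\big)^{-1/2}\ \text{ if }S\prec2I,\qquad+\infty\ \text{ otherwise}.\tag{10}$$
The product of $G_S$ with a fixed monomial has Fourier transform $\widehat G_S$ times a polynomial. Its norm is therefore bounded when $S$ stays in a compact subset of $\{0\prec S\prec2I\}$.

#### A.2.2 Bounding the Criterion from Above

For a smooth isometric $f$, we have
$$|f(x')-f(x)|^2-|x'-x|^2=O(|x'-x|^4),\qquad x\in M,\ x'\in M'.\tag{11}$$
Indeed, a smooth arc of length $s$ has squared chord $s^2+O(s^4)$, and $f$ preserves lengths. The Taylor polynomial of order three in $x'$ thus vanishes at interior points $x$. By continuity it vanishes on all of $M$.

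**Lemma 11.** *Let $f$ be a smooth embedding with $C_f\succ I/2$ on $M$, and let $y_i=f(x_i)$. Then*
$$E(Y)\le\int_MW(C_f)\,d\mathrm{vol}+O(h\ell).$$
*If $f$ is isometric, then also $e(x,0)\le1+O(h^4)$ uniformly in $x\in M$.*

*Proof.* We may assume that $f$ embeds a neighborhood of $M'$, with $C_f\succ I/2$ there. By the tubular neighborhood theorem, $f$ has a smooth left inverse $\psi$, defined near $f(M')$ in $\mathbb R^p$ and valued in $\widetilde M$.

Fix $x\in M'$ and $|\xi|\le\ell$. Let $A=Df(x)$, $C=A^\top A$, and
$$S=AC^{-2}A^\top+(I-AC^{-1}A^\top).$$
Then $(Av)^\top SAv=|v|^2$ for tangent $v$. The eigenvalues of $S$ are those of $C^{-1}$, completed by ones, so $\|G_S\|^2=W(C)$ by (10).

For small $t\in\mathbb R^p$, put $x'=\psi(f(x)+t)$ and $\Delta=f(x')-f(x)$. Let
$$\Gamma(t)=\tfrac12\Delta^\top S\Delta-\tfrac12|x'-x|^2,$$
and let $\Xi(t)$ be the component of $x'-x$ normal at $x$. Both are smooth in $(x,t)$, with $\Gamma(t)=O(|t|^3)$ and $\Xi(t)=O(|t|^2)$.

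Now take any $x'\in M$ and set $w=(f(x')-f(x))/h$. If $|w|\le\ell$, then (7) reads
$$\beta_{x,\xi}(x')=G_S(w)\,\Theta(h),\qquad\Theta(s)=\exp\Big(\frac{\Gamma(sw)}{s^2}+\frac{\langle\xi,\Xi(sw)\rangle}s\Big).$$
The exponent of $\Theta$ extends smoothly to $s\in[0,h]$ and vanishes at $0$. It is $O(h\ell^3)$, and each of its derivatives in $s$ is bounded by a power of $\ell$. For any fixed $q$, Taylor's formula gives
$$\Theta(h)=1+\sum_{m=1}^{q}h^mP_m(w)+O(h^q).$$
Here $P_m$ is a polynomial of degree at most $3m$, with coefficients $O(\ell^m)$ and $P_m(0)=0$.

Let $\widetilde G=G_S\,(1+\sum_{m\le q}h^mP_m)$. If $|w|>\ell$, then $|x'-x|\gtrsim h\ell$, so $\beta_{x,\xi}(x')$ and $\widetilde G(w)$ are both smaller than any power of $h$. In all cases, $|\beta_{x,\xi}(x')-\widetilde G(w)|\lesssim h^q$.

Insert $y\mapsto\widetilde G((y-f(x))/h)$ in (5). Its norm equals that of $\widetilde G$ at unit bandwidth. As $n/\tau\le h^{-Q}$, choosing $2q\ge Q+4$ gives
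$$e(x,\xi)\le\|\widetilde G\|^2+O(h^4)\le W(C_f(x))+O(h\ell).\tag{12}$$

If $f$ is isometric, $x\in M$ and $\xi=0$, then $S=I$, and $P_1=0$ by (11). Since $G_I$ is the kernel function at the origin, $\langle G_I,G_IP_m\rangle=P_m(0)=0$. Thus $\|\widetilde G\|^2=1+O(h^4)$, which proves the second claim.

It remains to integrate. Points $z$ within $h\ell$ of $M$ lie in the tube over $V=\{x\in M':\mathrm{dist}(x,M)\le2h\ell\}$, and $\mathrm{vol}(V\setminus M)\lesssim h\ell$. By (9) and (12), they contribute at most $\int_MW(C_f)+O(h\ell)$. For the other points, take $G=0$ in (5). They contribute $O(h^{-Q}e^{-\ell^2/2})=o(h)$. ∎

#### A.2.3 Bounding the Criterion from Below

For $x\in M$, let $\bar\delta(x)^2$ be the mean of $\delta_j^2$ over the $j$ such that $|x_j-x|\le\varepsilon$. By (6) and Fubini's theorem,
$$\int_M\bar\delta^2\,d\mathrm{vol}\asymp\frac1n\sum_j\delta_j^2.\tag{13}$$

**Lemma 12.** *If $\eta\to0$, then for $n$ large, all codes satisfy*
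$$E(Y)\ge\mathrm{vol}(M)+\frac14\int_M\bar\delta^2\,d\mathrm{vol}-O(\eta).$$

*Proof.* Let $x\in M$, $|\xi|\le\ell$, $|x_j-x|\le\varepsilon$, and $\beta=\beta_{x,\xi}$. By (7), $\beta(x_j)=1-O(\varepsilon^2/h^2)$ and $|\beta(x_i)-b(x_i,x)|\lesssim h\ell$. Also, $|b(x_i,x)-B_{ij}|\le\varepsilon/h$. Hence
$$\max_i|\beta(x_i)-\beta(x_j)k(y_i,y_j)|\ge\delta_j-O(h\ell+\varepsilon/h).$$
Lemma 10 then gives $e(x,\xi)\ge1+\delta_j^2/4-O(\eta)$. Average over $j$ and apply (9) with $V=M$, noting that $\bar\delta\le1$ and $\gamma(|\xi|>\ell)=o(h)$. ∎

### A.3 Proof of Theorem 5

Let $\hat f_n$ be optimal encoders, and let $J_n$ be the optimal values of $E+\alpha\Omega$.

**Bounding $J_n$ from above.** A large multiple of an embedding has finite $J$. Let $f'$ be any embedding with $J(f')<\infty$. By continuity, $C_{f'}\succeq I/2$. For $t>0$, the map $(1+t)f'$ has $C\succ I/2$, and $J((1+t)f')\le(1+t)^{2d}J(f')$.

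Approximate this map in $\mathcal H_1$ by smooth maps. Close approximations are still embeddings with $C\succ I/2$, and their values of $J$ converge. Applying Lemma 11 and letting $t\to0$ gives $\limsup J_n\le J(f')$.

**Compactness.** It follows that $\|\hat f_n\|_{\mathcal H_1}$ is bounded. By Assumption 3 and the Arzelà–Ascoli theorem, any subsequence has a further subsequence converging to some $f$, weakly in $\mathcal H_1$ and in $C^1$ on compact sets. We work along it.

**Bounding $J_n$ from below.** Fix an interior point $x$ and a normal vector $\xi$. We claim that
$$\liminf_n e(x,\xi)\ge W(C_f(x)).\tag{14}$$
Suppose that the left side is finite, and pass to a subsequence attaining it. Let $G_n(w)$ be the minimizer in (5), evaluated at $\hat f_n(x)+hw$. The $G_n$ are bounded in the RKHS of unit bandwidth, so we may assume that they converge weakly to some $G$. By the reproducing property, $G_n(w_n)\to G(w)$ whenever $w_n\to w$. Every squared residual in (5) is at most $\tau e(x,\xi)$, which tends to zero.

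Let $v\in T_xM$ and $A=Df(x)$. Since $\varepsilon/h\to0$, there are sample points with $(x_{i_n}-x)/h\to v$. Then $(y_{i_n}-\hat f_n(x))/h\to Av$, and $\beta_{x,\xi}(x_{i_n})\to e^{-|v|^2/2}$. Consequently,
$$G(Av)=e^{-|v|^2/2}\qquad\text{for all }v\in T_xM.\tag{15}$$
This forces $A$ to be injective. The restriction of $G$ to the range of $A$ is then some $G_S$, where $S$ has the eigenvalues of $C_f(x)^{-1}$. Restriction does not increase RKHS norms, so (10) gives $\|G\|^2\ge W(C_f(x))$. Weak lower semicontinuity of the norm proves (14).

By (9), Fatou's lemma, and weak lower semicontinuity in $\mathcal H_1$, we get $\liminf J_n\ge J(f)$. This proves (3), and $C_f\succeq I/2$ follows by continuity.

**The case $p>2d$.** Let $\iota\in\mathcal H_1$ be an embedding, and let $f'\in\mathcal H_1$ have finite $J$. After a dilation as above, we may assume that $C_{f'}\succ I/2$. Consider the triples $(x,x',Z)$, with $x\ne x'$ near $M$ in $\widetilde M$ and $Z\in\mathbb R^{p\times p}$, such that $f'+Z\iota$ takes the same value at $x$ and $x'$.

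Since $\iota(x)\ne\iota(x')$, these triples form a $C^1$ manifold of dimension $2d+p^2-p<p^2$. Its projection on $Z$ is a null set. Hence $f'+Z\iota$ is an embedding for arbitrarily small $Z$, and the infimum in (3) equals $\inf_{\mathcal H_1}J$.

**The case $p=d$.** Suppose that $f(x_0)=f(x_0')$ for distinct interior points. Let $V'$ be a small closed neighborhood of $x_0'$ that avoids $x_0$. As $f$ is a local diffeomorphism and the convergence is $C^1$, the sets $\hat f_n(V')$ eventually contain a fixed ball around $f(x_0)$.

For every $x$ near $x_0$, there is thus a sample point $x_i$ within $\varepsilon$ of $V'$ such that $|y_i-\hat f_n(x)|\lesssim\varepsilon=o(h)$. At this point $\beta_{x,\xi}(x_i)\to0$. If $\liminf e(x,\xi)$ were finite, we would get $G(0)=0$, contradicting (15). Hence $e(x,\xi)\to\infty$ on a set of positive measure. Fatou's lemma gives $J_n\to\infty$, a contradiction. ∎

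### A.4 Proof of Theorem 6

**Bounding the defects.** Compare $\hat f$ with $f^*$, using Lemma 12 for the former and Lemma 11 for the latter. Since $W(I)=1$,
$$\frac14\int_M\bar\delta^2\,d\mathrm{vol}+\alpha\Omega(\hat f)\le\alpha\Omega(f^*)+O(\eta)\lesssim\alpha.$$
With (13), this proves (i). It also gives $\Omega(\hat f)\lesssim1$, so $\hat f$ is bounded in $C^2$ under Assumption 3.

**Bounding the metric distortion.** Fix $j$. For $|x_i-x_j|\le h$, let $hv_i$ be the projection of $x_i-x_j$ on $T_{x_j}M$. Then
$$|y_i-y_j|^2/h^2=v_i^\top C_{\hat f}(x_j)v_i+O(h),\qquad|x_i-x_j|^2/h^2=|v_i|^2+O(h).$$
Both quantities are bounded, so (2) gives $|v_i^\top(C_{\hat f}(x_j)-I)v_i|\lesssim\delta_j+h$.

By Appendix A.2.1, the $v_i$ are $o(1)$-dense in some ball of radius $\gtrsim1$ inside the unit ball. The supremum of a quadratic form on such a ball controls its norm, as one sees by taking second differences. Passing to an $o(1)$-dense subset changes this supremum by $o(1)$ times the norm. Therefore $\|C_{\hat f}(x_j)-I\|\lesssim\delta_j+h$.

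The function $x\mapsto\|C_{\hat f}(x)-I\|$ is $O(1)$-Lipschitz, so it is $O(\bar\delta(x)+h)$ everywhere. Integration proves the first bound of (ii). An $O(1)$-Lipschitz nonnegative function on $M$ with supremum $s$ has squared $L^2$ norm $\gtrsim s^2\min(s,1)^d$, which proves the second.

**Final argument.** We use Theorem 3.1 of Friesecke et al. (2002): if $U\subset\mathbb R^d$ is a bounded connected Lipschitz domain, then every $\Phi\in W^{1,2}(U,\mathbb R^d)$ admits $R\in SO(d)$ with
$$\|D\Phi-R\|_{L^2(U)}\le c(U)\,\|\mathrm{dist}(D\Phi,SO(d))\|_{L^2(U)}.$$
This is stated for $d\ge2$, and is trivial for $d=1$.

Take for $U$ the interior of $f^*(M)$, and $\Phi=\hat f\circ(f^*)^{-1}$. By (ii), $\det D\Phi$ never vanishes, so after a reflection it is positive. Then $\mathrm{dist}(D\Phi,SO(d))\lesssim\|C_{\hat f}-I\|$, whence $\|D\Phi-R\|_{L^2}^2\lesssim\alpha$. Poincaré's inequality gives the bound in (iii).

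Finally, $D\Phi-R$ is $O(1)$-Lipschitz, so it tends to zero uniformly. Path distances in $U$ are comparable to Euclidean ones. Thus $\Phi-R$ has Lipschitz constant $o(1)$, and $\Phi$ is injective on $\overline U$. ∎

### A.5 Proof of Proposition 7

At unit bandwidth, the squared decoder norm is now proportional to $\int|\widehat G|^2(1+|\omega|^2)^s\,d\omega$, with $s=\nu+d/2$. Formula (10) becomes
$$W_\nu(C):=\|G_{C^{-1}}\|^2\propto\sqrt{\det C}\int_{\mathbb R^d}e^{-|z|^2}(1+z^\top C^{-1}z)^s\,dz,$$
and we set $W_\nu=+\infty$ on singular matrices.

For $p=d$, the proofs of (12) and (14) use only three properties of the rescaled translation-invariant decoder kernel: its continuity, the value of $\|G_S\|$, and local boundedness in $S$ of the norms of $G_S$ times monomials. These now hold for all $S\succ0$. Compactness and (3) follow as before, and no dilation is needed.

Write the eigenvalues of $C$ as $e^{t_l}$. Then $W_\nu$ is a Gaussian average of
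$$\exp\Big(\tfrac12\sum_lt_l+s\log\big(1+\sum_lz_l^2e^{-t_l}\big)\Big).$$
It is strictly convex and symmetric in $t$, and coercive because $s>d/2$. Its unique minimizer therefore has equal coordinates, and corresponds to a matrix $c_\nu I$.

Comparing a limit encoder $f_\alpha$ with $\sqrt{c_\nu}\,u$ in (3) gives
$$\int_M\big(W_\nu(C_{f_\alpha})-\min W_\nu\big)\,d\mathrm{vol}+\alpha\|f_\alpha\|_{\mathcal H_1}^2\le\alpha c_\nu\|u\|_{\mathcal H_1}^2.$$
The $f_\alpha$ are thus relatively compact in $C^1(M)$. By Fatou's lemma, their limit points as $\alpha\to0$ satisfy $C_f=c_\nu I$. The rigidity estimate of Appendix A.4, with zero right-hand side, concludes. ∎

### A.6 Proof of Theorem 8

We first show that the codes are locally rigid. We then chain the local motions along segments.

#### A.6.1 Trilateration

Call $a_0,\dots,a_d\in\mathbb R^d$ a *frame at scale $r$* if the matrix with columns $a_m-a_0$ has all its singular values of order $r$. Any ball of radius $r$ contains $d+1$ balls of radius $\gtrsim r$ such that one point from each always forms a frame at scale $r$. We call them its *anchor balls*.

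**Lemma 13.** *Let $(a_m)$ be a frame at scale $1$. Let $a_0',\dots,a_d'\in\mathbb R^d$ have the same squared pairwise distances up to a small enough error $s$. Then there is a rigid motion $\mathcal T$ with the following property. If $|v-a_0|\lesssim1$, and $v'\in\mathbb R^d$ satisfies $\big||v'-a_m'|^2-|v-a_m|^2\big|\le s'$ for all $m$, then $|v'-\mathcal Tv|\lesssim s+s'$.*

*Proof.* Translate so that $a_0=a_0'=0$, and let $A,A'$ have columns $a_m,a_m'$. By polarization, $A'^\top A'=A^\top A+O(s)$ and $A'^\top v'=A^\top v+O(s+s')$. Thus $Z=A'A^{-1}$ satisfies $Z^\top Z=I+O(s)$ and $Z^\top v'=v+O(s+s')$. Take for $\mathcal T$ the orthogonal polar factor of $Z$. ∎

#### A.6.2 Local Rigidity

Apply Theorem 4 with $\Lambda=I/n$. Lemma 11 gives $F(Y^*)=\frac1n\sum_je(x_j,0)\le1+O(h^4)$, so that $\frac1n\sum_j\delta_j^2\lesssim h^4$.

Write $u_i=u(x_i)$ and $U=u(M)$. As $u$ is bi-Lipschitz, (6) also holds for the $u_i$ in $U$, at radii above a constant multiple of $\varepsilon$. By (11) and Gaussian decay, $|B_{ij}-k(u_i,u_j)|\lesssim h^2$. Hence
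$$\zeta_j:=\max_i|k(y_i,y_j)-k(u_i,u_j)|\qquad\text{satisfies}\qquad\frac1n\sum_j\zeta_j^2\lesssim h^4.\tag{16}$$
If $\zeta_j$ is small and $|u_i-u_j|\le3h$, taking logarithms gives
$$\big||y_i-y_j|^2-|u_i-u_j|^2\big|\lesssim h^2\zeta_j.$$

For $v\in U$, let $\rho(v)^2$ be the mean of $\zeta_j^2$ over the $u_j\in\mathrm{Ball}(v,h)$. The set $U\cap\mathrm{Ball}(v,h)$ contains a ball of radius $\gtrsim h$. For $L$ large, each of its anchor balls holds a fixed fraction of the sample points of $\mathrm{Ball}(v,h)$. By Markov's inequality, each contains some $u_j$ with $\zeta_j\lesssim\rho(v)$.

Suppose that $\rho(v)$ is below a small constant $c_0$. Lemma 13, applied at scale $h$ to these points, gives a rigid motion $\mathcal T_v$ with linear part $R_v$ such that
$$|y_i-\mathcal T_vu_i|\lesssim h\rho(v)\qquad\text{whenever }|u_i-v|\le2h.\tag{17}$$
If also $|v-v'|\le h$ and $\rho(v')\le c_0$, then (17) applies to both motions on the frame chosen for $v$. Therefore
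$$\|R_v-R_{v'}\|+h^{-1}|\mathcal T_vv'-\mathcal T_{v'}v'|\lesssim\rho(v)+\rho(v').\tag{18}$$

#### A.6.3 Chaining along Segments

Call $(i,j)$ *admissible* if the segment $[u_i,u_j]$ lies in $U$, and set
$$\mathrm{err}_{ij}=\min\big(1,\big||y_i-y_j|-|u_i-u_j|\big|\big).$$
Let $N=\lceil\mathrm{diam}(U)/h\rceil$. For an admissible pair, put $v_m=u_i+\frac mN(u_j-u_i)$ and $\vartheta_{ij}=\sum_{m=0}^N\rho(v_m)$. If $\vartheta_{ij}\le c_0$, telescoping with (17) and (18) gives
$$y_j-y_i=\frac1N\sum_{m=0}^{N-1}R_{v_m}(u_j-u_i)+O(h\vartheta_{ij}),$$
and all the $R_{v_m}$ are within $O(\vartheta_{ij})$ of each other.

The mean of unit vectors at mutual distance $O(\vartheta)$ has norm $1-O(\vartheta^2)$. Consequently,
$$\mathrm{err}_{ij}\lesssim h^2+\vartheta_{ij}^2.$$
This bound is trivially true when $\vartheta_{ij}>c_0$.

Fix $m$ and an index $l$. One endpoint has weight at least $1/2$ in $v_m$. Once the other endpoint is fixed, the condition $|v_m-u_l|\le h$ confines it to a ball of radius $2h$. At most $O(n^2h^d)$ pairs therefore satisfy this condition. Since $\rho(v)^2\lesssim(nh^d)^{-1}\sum_{|u_l-v|\le h}\zeta_l^2$, (16) gives $\sum_{(i,j)}\rho(v_m)^2\lesssim n^2h^4$. By Cauchy–Schwarz,
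$$\frac1{n^2}\sum_{(i,j)\text{ admissible}}\mathrm{err}_{ij}\lesssim h^2+N^2h^4\lesssim h^2.\tag{19}$$

#### A.6.4 Final Argument

The interior of $U$ almost surely contains all the $u_i$. As a bounded Lipschitz domain, it is a finite union of open sets, each star-shaped with respect to a ball (Maz'ya, 2011, Section 1.1.9).

Let $V$ be one of these sets. Draw $j_0,\dots,j_d$ independently and uniformly among the sample points in the anchor balls of its ball. Each is drawn from $\gtrsim n$ indices, and $(i,j_m)$ is admissible whenever $u_i\in V$. Taking expectations and using (19), we see that some draw satisfies
$$\sum_{m,m'}\mathrm{err}_{j_mj_{m'}}+\frac1n\sum_{u_i\in V}\sum_m\mathrm{err}_{ij_m}\lesssim h^2.$$
Lemma 13 at scale $1$ gives a rigid motion $\mathcal T_V$ such that $\min(1,|y_i-\mathcal T_Vu_i|)\lesssim h^2+\sum_m\mathrm{err}_{ij_m}$ for all $u_i\in V$. Thus
$$\frac1n\sum_{u_i\in V}\min(1,|y_i-\mathcal T_Vu_i|)\lesssim h^2.\tag{20}$$

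If two of the sets $V,V'$ meet, their intersection contains a fixed ball. By (20), each of its anchor balls contains a sample point where both $\mathcal T_V$ and $\mathcal T_{V'}$ have error $O(h^2)$. The two motions then differ by $O(h^2)$ on $U$.

As the interior of $U$ is connected, all the $\mathcal T_V$ are within $O(h^2)$ of a single rigid motion $\mathcal T$. Summing (20) over the finitely many sets $V$ completes the proof. ∎
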